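# When Does a Merge Certificate Determine the Clustering?

Claude

*Autonomous unpublished manuscript*

## A Sharp Logarithmic Margin and Label-Free Recovery under Structured Shifts

**Abstract.** Split and merge certificates guarantee that, after a distribution shift, each cluster can still be served by one representative and no monitored collection of clusters can share one. They assume that the labels travel with the population. We determine when such a certificate also guarantees that the clustering can be recovered without the labels. Suppose that \(M\) clusters of arbitrary masses are stable at temperature \(T\), and that every collection of them is unstable at temperature \(\Lambda T\). We prove that, in any dimension, the unlabeled population determines all but an \(O(\log M/\Lambda)\) fraction of the labels. This rate is sharp, so a margin of order \(\log M\) is both sufficient and, in the worst case, necessary. A polynomial-time algorithm attains the rate without knowing the number of clusters, their masses, or their means. Under a structured shift of any prescribed size, its error is within a universal factor of the worst-case error of a classifier that knows the shifted cluster distributions. For bounded-covariance mixtures, this gives clustering at separation \(O(\sqrt{\log M})\) on configurations where earlier guarantees require \(\Omega(\sqrt M)\).

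## 1 Introduction

A clustering is useful when its groups reflect structure in the population. If the same population admits two very different clusterings of equal quality, then the models or resources assigned to the groups rest on an arbitrary choice. The issue becomes more pressing when the population changes, since its members are often observed again without their original labels.

Deterministic annealing provides a local test of quality. At temperature \(T\), one representative is locally optimal for a distribution when its variance in every direction is below \(T/2\) (Rose, 1998). Bayati, Salapaka and Talebi (2026) use this test to define split and merge events, and compute the smallest structured shift that reaches one. Their certificate holds the labels fixed. It does not exclude a different clustering that passes the same tests, and it does not say whether the original one could be found again. We therefore ask: *When do split and merge tests determine the clustering of an unlabeled population?*

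To make this precise, we run the two tests at different resolutions. A clustering has *margin* \(\Lambda\) if every cluster is stable at \(T\) and every collection of two or more clusters is unstable at \(\Lambda T\).

The difficulty is that the tests control only second moments. A stable cluster can send a little mass toward each of many neighbors, and these overlaps can add up to a constant fraction of the population. An unstable collection, in turn, supplies only one direction of large variance, and that direction changes with the collection.

Our contributions are the following.

1. **A logarithmic margin suffices.** With margin \(\Lambda\), the Bayes error of the labels is \(O(\log M/\Lambda)\). Every other stable clustering of the population refines the given one up to an error of the same order. The constants do not depend on the dimension, the masses, or the cluster shapes.

2. **A logarithmic margin is necessary.** We construct a population with two clusterings, both of margin \(\Lambda\), that disagree on a fraction \(\Omega(\min\{1,\log M/\Lambda\})\) of its mass.

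3. **Optimal recovery under shifts.** One semidefinite program (SDP) gives the worst-case Bayes error under structured shifts within a factor of two. A polynomial-time algorithm that sees no labels matches this error within a universal factor, for every configuration of means and masses.

4. **Label-free certificate.** The split and merge radii, evaluated at \(T\) and \(\Lambda T\), give a radius within which the clustering remains identifiable and efficiently recoverable.

**Related work.** Srivastava, Baranwal and Salapaka (2019) select a clustering by the range of resolutions over which it persists. Our margin is a related ratio of resolutions, and we determine how large it must be.

The closest recovery results concern uniform mixtures of \(M\) components with covariances at most \(\sigma^2I_d\). Diakonikolas et al. (2022) cluster them at pairwise separation \(\widetilde O(\sigma\sqrt M)\). Diakonikolas, Kane, Lee and Pittas (2023) obtain \(O(\sigma\sqrt M)\), which is optimal among conditions on the minimum distance alone. They also allow component-specific variances and bound the error in each cluster, which we do not. Jana, Fan and Kulkarni (2024) obtain near-optimal mislabeling rates when the dimension and the number of clusters are fixed. Our margin condition can hold when the means are affinely independent and all their distances are \(O(\sigma\log M)\).

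Bhattacharyya, Kannan and Kumar (2020) identify the number of clusters under polynomial separation. They also show that selecting a subset of given size with the smallest top covariance eigenvalue is APX-hard. The multifilter of Diakonikolas, Kane and Kongsgaard (2020) finds weighted subsets with a polylogarithmic loss in variance. Our algorithm rests on an approximation scheme for the weighted problem. Worst-case classification error under moment constraints is studied by Lanckriet et al. (2002) and Frigyik and Gupta (2012).

Several ideas in the proofs are borrowed. Bounding the Bayes error through a conditionally independent label goes back to Cover and Hart (1967). We obtain a Poincaré inequality from the second variation of an entropy functional, as in Rothaus (1981), and trade entropy for covariance in the spirit of Eldan (2020). Our rounding uses the theorem of Marcus, Spielman and Srivastava (2015). The algorithm combines filtering (Diakonikolas et al., 2016), random hyperplanes (Goemans and Williamson, 1995), and Bayesian search with noisy answers (Horstein, 1963).

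**Notation.** The covariance of a distribution \(q\) is \(C(q)\). For \(N\succeq0\), we write \(\|x\|_N^2=x^\top Nx\). Logarithms are natural unless a base is shown, and a bare \(C\) denotes a universal constant whose value may change. Throughout, \(\sigma^2:=T/2\).

## 2 Background and Problem Formulation

**Stability and margin.** A clustering is a random pair \((J,X)\), with label \(J\in[M]\), \(M\ge2\), and position \(X\in\mathbb R^d\). Cluster \(j\) has mass \(m_j>0\), distribution \(q^j\), and mean \(\mu_j\). A collection \(A\subseteq[M]\) has mass \(m(A)=\sum_{j\in A}m_j\) and pooled distribution \(q^A=\sum_{j\in A}m_jq^j/m(A)\).

Following Rose (1998), a distribution \(q\) is *stable* at \(T\) if \(\lambda_{\max}(C(q))<T/2\), and *unstable* if \(\lambda_{\max}(C(q))>T/2\).

**Definition 1 (Margin).** A clustering has *margin* \(\Lambda\ge1\) at \(T\) if every \(q^j\) is stable at \(T\) and every \(q^A\) with \(|A|\ge2\) is unstable at \(\Lambda T\).

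**Structured shifts.** Fix a subspace \(\mathcal U\subseteq\mathbb R^d\). A structured shift replaces \(X\) by \(Z=X+\Delta\), where \(\Delta\in\mathcal U\) almost surely. Its size is \((\mathbb E\|\Delta\|^2)^{1/2}\). The split and merge radii \(\rho_{\mathrm s,\mathcal U}\) and \(\rho_{\mathrm m,\mathcal U}\) of Bayati et al. (2026) are the smallest sizes that bring a stable or an unstable distribution, respectively, to the threshold. For a clustering of margin \(\Lambda\), define the two-temperature version of their certificate,
$$
R_{\mathcal U}(T,\Lambda):=\min\Big\{\min_j\sqrt{m_j}\,\rho_{\mathrm s,\mathcal U}(q^j;T),\ \min_{|A|\ge2}\sqrt{m(A)}\,\rho_{\mathrm m,\mathcal U}(q^A;\Lambda T)\Big\}.\tag{1}
$$
A shift of size \(r\) moves \(q^A\) by at most \(r/\sqrt{m(A)}\). Hence every shift smaller than (1) preserves the margin.

**The recovery problem.** For an observation \(Y\), let \(\mathsf B(J\mid Y):=\inf_f\mathbb P(f(Y)\ne J)\) be the Bayes error. If \(L\) is a second labeling of the population, then \(\mathsf B(J\mid L)\) is the mass that must be removed for \(L\) to refine \(J\).

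**Definition 2 (Ambiguity).** Fix the means and masses. The *ambiguity* \(\mathcal E(T,r)\) is the supremum of \(\mathsf B(J\mid X+\Delta)\) over all laws satisfying
$$
\mathbb P(J=j)=m_j,\quad \mathbb E[X\mid J]=\mu_J,\quad \operatorname{Cov}(X\mid J)\preceq\tfrac T2I_d,\quad \Delta\in\mathcal U,\quad \mathbb E\|\Delta\|^2\le r^2.\tag{2}
$$

A recovery algorithm receives the law of \(Z\), given as \(n\) weighted points, and returns a partition \(\widehat L\) of these points. Its error is
$$
\operatorname{err}(\widehat L):=\min_{\iota:[M]\to\mathbb N\text{ injective}}\mathbb P\big(\widehat L(Z)\ne\iota(J)\big).
$$
This penalizes both splitting and merging, and it is at least \(\mathsf B(J\mid Z)\). By *polynomial time* we mean polynomially many real operations, random draws, and solutions of polynomial-size SDPs to a prescribed duality gap.

## 3 Main Results: The Sharp Margin and Label-Free Recovery

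**Ambiguity and relabeling.** Up to a factor of two, ambiguity is caused by pairwise overlaps. Let \(W_{jk}\) be the mass that each of the clusters \(j\) and \(k\) places at a common point. Define \(\Omega(T,r)\) as the maximum of \(\sum_{j<k}W_{jk}\) over symmetric \(W\ge0\), \(a_{jk}\in\mathbb R^d\) and \(\delta_{jk}\in\mathcal U\), subject to
$$
\begin{gathered}
\sum_kW_{jk}=m_j,\qquad \sum_kW_{jk}a_{jk}=0,\qquad \sum_kW_{jk}a_{jk}a_{jk}^\top\preceq m_j\sigma^2I_d,\\
\sum_{j,k}W_{jk}\|\delta_{jk}\|^2\le r^2,\qquad \mu_j+a_{jk}+\delta_{jk}=\mu_k+a_{kj}+\delta_{kj}\ \text{ whenever }W_{jk}>0.
\end{gathered}\tag{3}
$$
In the variables \(W_{jk}\), \(W_{jk}a_{jk}\) and \(W_{jk}\delta_{jk}\), the feasible set is compact, and Schur complements turn the problem into an SDP.

**Proposition 3.** *We have \(\Omega(T,r)\le\mathcal E(T,r)\le2\Omega(T,r)\), and a finitely supported law witnesses the lower bound. Moreover, \(\mathcal E(KT,\sqrt K\,r)\le K\mathcal E(T,r)\) for every \(K\ge1\).*

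The ambiguity also controls all competing clusterings.

**Lemma 4.** *Let \((J,X,\Delta)\) satisfy (2), and let \(L\) be any finite labeling on the same probability space. Suppose that a structured shift of size \(r'\) takes \(Z=X+\Delta\) to a variable \(Y\) with \(\operatorname{Cov}(Y\mid L)\preceq(T'/2)I_d\). Then*
$$\mathsf B(J\mid L)\le2\,\mathcal E(T+T',r+r').$$

Both statements are proved in Appendix A.

**The margin problem.** Our main theorem bounds the ambiguity using merge tests alone.

**Theorem 5.** *Let a clustering with \(M\) clusters have margin \(\Lambda\) at \(T\), and put \(\varepsilon:=\log M/\Lambda\). For every \(\mathcal U\) and \(r\ge0\),*
$$\mathcal E(T,r)\le C\big(\varepsilon+r\sqrt{\varepsilon/T}\,\big).$$

*Proof.* See Appendix B.

The proof turns a large overlap into a collection that merges. An entropy-penalized optimization first finds a reweighting of the clusters with small covariance. A merge, however, must use whole clusters, and general reweightings cannot be rounded at constant cost. We avoid this loss by starting from the scale at which the overlap is densest. At that scale, the clusters that obstruct rounding cannot account for the overlap.

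**Theorem 6.** *Let \(M=2^h\) with \(h\ge1\), let \(\Lambda\ge1\), and put \(\theta:=\min\{1/2,\,h/(20\Lambda)\}\). There is a finite population \(X\) with two labelings \(J\) and \(J'\), each having \(M\) clusters of equal mass and margin \(\Lambda\) at \(T\), such that*
$$\mathsf B(J\mid J')=\mathsf B(J'\mid J)=\theta,\qquad \mathsf B(J\mid X)\ge\theta/2.$$

*Proof.* See Appendix C.

**The recovery algorithm.** The algorithm repeatedly removes the heaviest weighted subpopulation that a cheap structured shift can make stable at a slightly more than doubled temperature. Its guarantee needs no margin assumption.

**Theorem 7.** *There is a randomized algorithm with the following property. Let \((J,X,\Delta)\) satisfy (2), and let \(Z=X+\Delta\) take \(n\) values. Given only the law of \(Z\), the parameters \(T,\mathcal U,r\), and \(\zeta\in(0,1)\), it runs in time polynomial in \(n\), \(d\) and \(\log(1/\zeta)\), and returns a partition with*
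$$\mathbb E\operatorname{err}(\widehat L)\le125\,\mathcal E(T,r)+\zeta.$$
*For \(r=0\), the factor \(125\) can be replaced by \(19\).*

*Proof.* See Appendix D.

By Proposition 3, every configuration of means and masses has a finite instance on which all classifiers err with probability at least \(\mathcal E(T,r)/2\). Theorem 7 is therefore optimal up to a universal factor for each configuration.

**The clustering certificate.** We can now remove the labels from (1).

**Corollary 8.** *Let a clustering have margin \(\Lambda\) at \(T\), and apply a structured shift smaller than \(R_{\mathcal U}(T,\Lambda)\). Let \(0<\zeta\le1/4\).*

1. *Every labeling \(L\) of the shifted population whose clusters are stable at \(T\) satisfies \(\mathsf B(J\mid L)\le C\log M/\Lambda\).*
2. *If the shifted population is finite, its labels can be recovered in polynomial time with expected error at most \(C\log M/\Lambda+\zeta\).*
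3. *In general, \(n\ge CMd\,\zeta^{-2}\log(Md/\zeta)\) independent unlabeled samples can be clustered in polynomial time with expected error at most \(C(\log M/\Lambda+\zeta)\).*

*Proof.* See Appendix E.

## 4 Examples

**Hierarchical means.** Identify the labels with the leaves of a complete binary tree, and give them equal masses. Let \(\chi_j\) be the indicator vector of the non-root nodes on the path to leaf \(j\), and put \(\mu_j=R\chi_j\).

For any collection of at least two leaves, descend from the root through the child containing more of them. The first node that contains at most \(2/3\) of the collection contains at least \(1/3\) of it. Its coordinate therefore has pooled variance at least \(2R^2/9\).

Thus \(R=C\sigma\sqrt{\log M}\) suffices to recover \(99\%\) of the labels, for arbitrary stable cluster shapes. The minimum distance between means is then \(O(\sigma\sqrt{\log M})\), and their diameter is \(O(\sigma\log M)\).

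**Pairwise separation.** Suppose the means span an affine space of dimension \(k\) and are at least \(D\) apart. Project the last constraint of (3) onto that space, square it, and sum with weights \(W\). This gives \(D^2\Omega\le4(k\sigma^2+r^2)\). Theorem 7 therefore recovers the separation scale \(\sigma\sqrt{\min\{d,M\}}\) with no logarithmic loss, for arbitrary masses and under shifts.

**Pairwise merges do not suffice.** Take point clusters of equal mass at \(\sigma\sqrt M\,e_j\). Every pair is unstable at all temperatures below \(MT/2\), but the whole population has covariance at most \(\sigma^2I_M\). Lemma 4 with constant \(L\), followed by Proposition 3, gives \(\mathcal E(T,0)\ge(1-1/M)/4\).

## 5 Conclusion and discussion

Split and merge tests determine a clustering once their temperatures differ by a large multiple of \(\log M\), and no smaller order suffices in general. Above this margin, the clustering can be recovered in polynomial time.

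The constant in Theorem 5 and the exponent of the running time are large, so the algorithm is not yet practical. The margin involves exponentially many collections, although for a given clustering the SDP (3) bounds the error directly. Two natural next steps are to allow unknown cluster-specific temperatures and to bound the error within each cluster.

## A Ambiguity and relabeling

### A.1 Proof of Proposition 3

Given a feasible point of (3), draw \((j,k)\) with probability \(W_{jk}\), and set \(J=j\), \(X=\mu_j+a_{jk}\) and \(\Delta=\delta_{jk}\). This law satisfies (2). For \(j\ne k\), the outcomes \((j,k)\) and \((k,j)\) have the same shifted position and different labels. Every classifier errs on one of them, so \(\mathcal E\ge\Omega\).

Conversely, take a law satisfying (2). Let \(J'\) be a copy of \(J\) drawn independently given \(Z\), and put
$$W_{jk}=\mathbb P(J=j,J'=k),\qquad (a_{jk},\delta_{jk})=\mathbb E[(X-\mu_j,\Delta)\mid J=j,J'=k].$$
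Then \(\mu_j+a_{jk}+\delta_{jk}=\mathbb E[Z\mid J=j,J'=k]\) is symmetric in \(j,k\). Jensen's inequality gives the quadratic constraints. Since \(J'\) is a randomized classifier, \(\mathsf B(J\mid Z)\le\mathbb P(J\ne J')\le2\Omega\).

For the scaling bound, mix a law for \((KT,\sqrt K r)\), with weight \(1/K\), with the law \(X=\mu_J\), \(\Delta=0\). The mixture satisfies (2), and its Bayes error is at least \(1/K\) times the original one. ∎

### A.2 Proof of Lemma 4

Let \(\nu_L=\mathbb E[Y\mid L]\). Given \(L\), draw a copy \((J',Y')\) of \((J,Y)\) independently of everything else, and set
$$\widetilde X=X+Y'-\nu_L,\qquad \widetilde Z=Y+Y'-\nu_L.$$
Given \((J,X,L)\), the vector \(Y'-\nu_L\) is centered and has covariance at most \((T'/2)I_d\). Also, \(\widetilde Z-\widetilde X=Y-X\) is a structured shift of size at most \(r+r'\). Hence \(\mathsf B(J\mid\widetilde Z)\le\mathcal E(T+T',r+r')\).

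The pairs \((J,\widetilde Z)\) and \((J',\widetilde Z)\) have the same law. Therefore every classifier \(f\) satisfies
$$\mathsf B(J\mid L)\le\mathbb P(J\ne J')\le2\,\mathbb P(f(\widetilde Z)\ne J).\qquad∎$$

## B Proof of Theorem 5

Let \(C_A\) be the covariance of the means \(\mu_j\), \(j\in A\), weighted by mass.

**Proposition 9.** *Suppose \(\lambda_{\max}(C_A)>V\) whenever \(|A|\ge2\). Let symmetric weights \(W_{jk}\ge0\), \(j\neq k\), and vectors \(a_{jk}\) satisfy*
$$\mu_k-\mu_j=a_{jk}-a_{kj}\ \text{ whenever }W_{jk}>0,\qquad \sum_kW_{jk}a_{jk}a_{jk}^\top\preceq m_js^2I_d.\tag{4}$$
*Then \(\sum_{j<k}W_{jk}\le Cs^2\log M/V\).*

We first deduce Theorem 5. It is trivial for \(\Lambda\le2\). Otherwise \(C(q^A)\preceq\sigma^2I_d+C_A\), so we may take \(V=\Lambda\sigma^2/2\).

Take an optimizer of (3) and a number \(s\ge\sigma\). Delete every \(j\) with \(\sum_kW_{jk}\|\delta_{jk}\|^2>m_js^2\). The deleted clusters have total mass at most \(r^2/s^2\), which also bounds the weight of their edges. On the remaining clusters, the vectors \(a_{jk}+\delta_{jk}\) satisfy (4) with \(2s\) in place of \(s\). Thus
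$$\Omega\le r^2/s^2+C\varepsilon s^2/\sigma^2.$$
Choosing \(s^2=\max\{\sigma^2,r\sigma/\sqrt\varepsilon\}\) and applying Proposition 3 proves the theorem.

The rest of this appendix proves Proposition 9.

### B.1 The densest scale

Rescale the vectors and \(W\) so that \(V=1000\) and \(s=1\). Call any weights satisfying (4), for some vectors \(a_{jk}\), *admissible*. Define the *length* of an edge by
$$D_{jk}:=\min\{m_j,m_k\}\,\|\mu_j-\mu_k\|^2.$$
Then
$$D_{jk}\ge V(m_j+m_k),\qquad W_{jk}\le4m_jm_k/D_{jk}.\tag{5}$$
The first bound follows from the hypothesis for \(A=\{j,k\}\). The second holds because one of \(a_{jk},a_{kj}\) has norm at least \(\|\mu_j-\mu_k\|/2\).

Write \(W(S)\) for the weight of the edges inside \(S\), and \(W_D(S)\) for the weight of those of length at least \(D\). Let \(\Theta\) be the least number such that
$$W_D(S)\le\Theta\,m(S)\Big(1+\log_+\frac{m(S)}D\Big)\tag{6}$$
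for all admissible \(W\), all nonempty \(S\), and all \(D>0\). Equality is attained, because the admissible weights form a compact set and \(D\) may be restricted to edge lengths.

Every admissible \(W\) also satisfies
$$W(S)\le2\Theta\,m(S)\big(1+\log(2|S|)\big).\tag{7}$$
Indeed, put \(D=m(S)/(2|S|)\) and \(S'=\{j\in S:m_j\le D\}\). By (5), the edges not contained in \(S'\) have length at least \(D\), so (6) bounds them by half of the right-hand side. Since \(m(S')\le m(S)/2\), induction on \(|S|\) bounds \(W(S')\) by the other half.

By (7), it suffices to bound \(\Theta\) by a universal constant. Assume that \(\Theta\) is large, and fix \((W,S,D)\) attaining equality in (6). Delete the edges that are not inside \(S\) or are shorter than \(D\). Rescale \(m\) and \(W\) by a common factor so that \(D=1\); the masses no longer need to sum to one.

By (5), \(\Theta m(S)\le W(S)\le2m(S)^2\). Hence \(\ell:=1+\log m(S)\) tends to infinity with \(\Theta\), and
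$$W(S)=\Theta\ell\,m(S),\qquad W(Q)\le\Theta\ell\,m(Q)\quad\text{for all }Q\subseteq S.\tag{8}$$
Below, \(o(1)\) denotes a quantity that tends to zero as \(\ell\to\infty\), uniformly in all other data.

### B.2 A reweighting with small covariance

Let \(\psi(x,y)=2xy/(x+y)\), with \(\psi(0,0)=0\). For \(t\in[0,1]^S\) with \(\sum_jm_jt_j=1\), put \(p_j=m_jt_j\) and
$$\Psi(t)=\sum_{j<k}W_{jk}\,\psi(t_j,t_k),\qquad F(t)=\Psi(t)+\frac\Theta2\sum_jp_j\log t_j.$$
Fix a maximizer \(t\) of \(F\), and let \(S_\tau=\{j:t_j>\tau\}\), so that \(\int_0^\infty m(S_\tau)\,d\tau=1\). Comparison with the constant vector \(1/m(S)\), the inequality \(\psi\le2\min\), and (8) give
$$\frac{\Theta\ell}2\le F(t)\le\Psi(t)\le2\int_0^\infty W(S_\tau)\,d\tau\le2\Theta\ell.\tag{9}$$

We claim that no \(t_j\) equals \(1\). On the support of \(p\), let \(F_j=\partial F/\partial p_j\). If \(t_j=1>t_k>0\), then \(F_j\ge F_k\), since mass can be moved from \(j\) to \(k\). So if the cap is reached, the largest \(F_j\) occurs at an index with \(t_j=1\). At that index, (5) gives
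$$F_j-\frac\Theta2=\sum_k\frac{W_{jk}}{m_j}\,\frac{2t_k^2}{(1+t_k)^2}\le\sum_k4m_k\,\frac{t_k}2\le2.$$
But \(\Psi\) is homogeneous of degree one, so \(\sum_jp_j(F_j-\Theta/2)=F(t)>2\). This proves the claim.

We may therefore perturb \(t_j\) to \(t_j(1+\eta g_j)\) whenever \(\mathbb E_pg=0\). The second derivative of \(F\) at \(\eta=0\) is nonpositive. Thus, for every function \(g\) on the support,
$$\frac\Theta2\operatorname{Var}_p(g)\le\sum_{j<k}W_{jk}\,\omega_{jk}(g_j-g_k)^2,\qquad \omega_{jk}:=\frac{4t_j^2t_k^2}{(t_j+t_k)^3}.\tag{10}$$

First take \(g_j=v^\top\mu_j\) with \(\|v\|=1\). Since \(\omega_{jk}\le\min\{t_j,t_k\}\), (4) bounds the right-hand side by \(2\). Translate the means so that \(\mathbb E_p\mu=0\). For \(\Theta\ge4\), we obtain
$$\sum_jp_j\mu_j\mu_j^\top\preceq I_d.\tag{11}$$

Next take \(g=\log t\). With \(u=(g_j-g_k)/2\),
$$\omega_{jk}(g_j-g_k)^2=2\psi(t_j,t_k)\,\frac{u^2}{\cosh^2u}\le\psi(t_j,t_k).$$
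Hence \(\operatorname{Var}_p(\log t)\le4\ell\) by (9). Set
$$N=\exp(\ell^{2/3}),\qquad b=N^{-1}\exp(-\mathbb E_p\log t),\qquad \tau_0=1/(N^2b).$$
By Chebyshev's inequality, \(\log t\) is within \(\frac12\log N\) of its mean with \(p\)-probability \(1-o(1)\). Therefore
$$p\{j:t_j>1/b\}=o(1),\qquad \int_0^{\tau_0}m(S_\tau)\,d\tau=\mathbb E_p\min\{1,\tau_0/t\}=o(1).\tag{12}$$

### B.3 Many clusters are small

Define the set of *small* clusters by
$$G:=\{j\in S:\ m_j\|\mu_j\|^2\le b\ \text{ and }\ Vm_j\le b\}.$$
We will bound \(p(G)\) from below. Fix \(\tau\ge\tau_0\) and write \(Q=S_\tau\). By (11),
$$m(Q)\le N^2b,\qquad \sum_{j\in Q}m_j\mu_j\mu_j^\top\preceq N^2b\,I_d.\tag{13}$$

**Edges that avoid \(G\).** We claim that every admissible \(W'\) satisfies
$$W'(Q_0)\le C\Theta\,m(Q_0)\log N\qquad\text{for all }Q_0\subseteq Q\setminus G.\tag{14}$$
Call an edge *short* if its length is less than \(b/(400N^4)\). The other edges satisfy the required bound by (6) and (13).

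Consider a short edge inside \(Q_0\). By (5), both endpoints have \(Vm_j\le b\). They are not small, so both have \(m_j\|\mu_j\|^2>b\). If \(k\) is the lighter endpoint, then \(\|\mu_j-\mu_k\|<\|\mu_k\|/(20N^2)\). The unit vectors along \(\mu_j\) and \(\mu_k\) thus differ by less than \(1/(10N^2)\).

Suppose that short edges connected \(\lceil4N^2\rceil\le5N^2\) vertices. All their unit vectors would lie within \(1/2\) of one unit vector \(v\). Each vertex would have \(m_j(v^\top\mu_j)^2>b/4\), contradicting (13). Every component of short edges therefore has fewer than \(5N^2\) vertices. Applying (7) to each component proves (14).

**The remaining edges.** Let \(Q_1\) consist of \(Q\cap G\) together with all \(j\in Q\) such that \(\sum_{k\in Q}W_{jk}>100\,\Theta\ell\,m_j\). Put \(Q_0=Q\setminus Q_1\). By (8),
$$m(Q_1)\le m(Q\cap G)+m(Q)/50,\qquad W(Q_1)\le\Theta\ell\,m(Q_1).$$
For \(k\in Q_1\), let \(u_k=\sum_{j\in Q_0}W_{jk}\). We bound \(\sum_ku_k\) in three parts.

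*(i) Vertices with \(u_k\le\Theta\ell m_k\).* These contribute at most \(\Theta\ell\,m(Q_1)\).

*(ii) Other vertices with \(W_{jk}>u_k/2\) for some \(j\in Q_0\).* Attach each such \(k\) to its \(j\). This forms disjoint stars. If a star with center \(j\) has mass at most \(2m_j\), apply (6) with \(D=m_j\): its edges weigh at most \(2\Theta\) times its mass. Otherwise, (8) bounds their weight by \(2\Theta\ell\) times the mass of the leaves. These vertices therefore contribute at most \(4\Theta m(Q)+4\Theta\ell\,m(Q_1)\).

*(iii) All remaining vertices.* Summing over these \(k\), define
$$W'_{jj'}=\sum_k\frac{W_{jk}W_{j'k}}{u_k}\qquad(j\ne j'\text{ in }Q_0).$$
Since \(W_{jk}\le u_k/2\), we have \(W'(Q_0)\ge\frac14\sum_ku_k\). Every path \(j,k,j'\) of positive weight satisfies
$$\mu_{j'}-\mu_j=(a_{jk}+a_{kj'})-(a_{j'k}+a_{kj}).$$
Let \(a'_{jj'}\) be the average of \(a_{jk}+a_{kj'}\) with the weights that define \(W'_{jj'}\). By convexity and (4),
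$$\sum_{j'}W'_{jj'}a'_{jj'}a'^{\top}_{jj'}\preceq\Big(2m_j+2\sum_kW_{jk}\frac{m_k}{u_k}\Big)I_d\preceq202\,m_jI_d.$$
So \(W'/202\) is admissible, and (14) bounds this contribution by \(C\Theta\,m(Q)\log N\).

Adding these bounds to those for \(W(Q_0)\) and \(W(Q_1)\), and using \(\log N=o(\ell)\), gives
$$W(Q)\le6\Theta\ell\,m(Q_1)+C\Theta\,m(Q)\log N\le\Theta\ell\big[6\,m(Q\cap G)+(0.12+o(1))\,m(Q)\big].$$
Insert this into (9), using (8) and (12) for \(\tau<\tau_0\). We obtain \(1/4\le6p(G)+0.12+o(1)\). By (12), for large \(\ell\) the set \(G'=\{j\in G:t_j\le1/b\}\) satisfies
$$p(G')\ge1/50.\tag{15}$$

### B.4 Rounding to a collection

We use Theorem 1.4 of Marcus, Spielman and Srivastava (2015). It states that if \(v_i\) are independent, finitely supported random vectors with \(\sum_i\mathbb Ev_iv_i^\top=I_d\) and \(\mathbb E\|v_i\|^2\le\eta\), then some outcome has \(\|\sum_iv_iv_i^\top\|\le(1+\sqrt\eta)^2\). Adding short deterministic vectors extends this to \(\sum_i\mathbb Ev_iv_i^\top\preceq I_d\).

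Put \(\pi_j=bt_j\le1\) on \(G'\). Order \(G'\) by decreasing mass. Cut it into consecutive groups whose \(\pi\)-sums lie in \([1,2)\), leaving possibly one final incomplete group of sum below \(1\). From each complete group, independently choose an index \(j\) with probability proportional to \(\pi_j\), and take the vector \(\sqrt{m_j/b}\,\mu_j\).

These vectors have norm at most \(1\). By (11), their expected outer products sum to at most \(I_d\). Hence some outcome gives a set \(A\) with
$$\sum_{j\in A}m_j\mu_j\mu_j^\top\preceq4b\,I_d.$$

Each chosen index is at least as heavy as every index in the next group. Its mass is thus at least half of that group's sum of \(\pi_jm_j\). The total of \(\pi_jm_j\) is at least \(b/50\) by (15), and the first group contributes at most \(2b/V\). Therefore \(m(A)\ge b/200\).

Each index in \(A\) has mass at most \(b/1000\), so \(|A|\ge2\). But \(\lambda_{\max}(C_A)\le800<V\), contradicting the hypothesis. Thus \(\Theta\) is bounded by a universal constant. ∎

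## C Proof of Theorem 6

Use the tree of depth \(h\) and the vectors \(\chi_j\) from Section 4. Draw a uniform leaf \(J\). With probability \(1-\theta\), put \(J'=J\). Otherwise choose a uniform depth \(i\in[h]\), and draw \(J'\) uniformly from the leaves under the sibling of the depth-\(i\) node on the path to \(J\). The pair \((J,J')\) is exchangeable. Taking the maximum coordinatewise, set
$$X=R\max\{\chi_J,\chi_{J'}\},\qquad R^2=8\Lambda\sigma^2.$$
By symmetry, it suffices to check the margin of \(J\).

**Stability.** Given \(J\) and a chosen depth \(i\), the vector \(X/R-\chi_J\) is the indicator of a uniform root-to-leaf path in the sibling subtree. Its second-moment matrix has the same nonzero eigenvalues as the Gram matrix of these paths divided by their number. Each row sum of the latter matrix is the expected number of nodes shared by two paths, which is less than \(\sum_{k\ge0}2^{-k}=2\). Different depths use disjoint coordinates, so
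$$\operatorname{Cov}(X\mid J)\preceq(2\theta R^2/h)\,I\preceq0.8\,\sigma^2I.$$

**Instability.** Let \(|A|\ge2\), and take a node \(v\) containing between \(1/3\) and \(2/3\) of \(A\). A label outside its subtree produces \(X_v=R\) with probability at most \(\theta\le1/2\). Thus \(\mathbb P(X_v=R\mid J\in A)\in[1/3,5/6]\). The pooled variance of \(X_v\) is at least \(5R^2/36>\Lambda\sigma^2\).

**Disagreement.** Since \(\theta\le1/2\), either label is a best guess for the other, with error \(\theta\). Finally, \((J,X)\) and \((J',X)\) have the same law, so \(\theta\le2\,\mathbb P(f(X)\ne J)\) for every \(f\). ∎

## D The recovery algorithm

Finding a heavy stable subpopulation is a convex problem once its center is known. We locate a suitable center from the dual solutions at unsuccessful candidates.

### D.1 Finding a center

**Lemma 10.** *Given \(z_1,\dots,z_n\in\mathbb R^d\) and \(\eta\in(0,1]\), a randomized procedure queries a map \(y\mapsto N(y)\succeq0\) at \(n^{O(1/\eta)}\) points, with polynomial work in \(n^{1/\eta}\) and \(d\). For every such map and every distribution \(p^*\) on the points, with mean \(y^*\), with probability at least \(1/2\) some query satisfies*
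$$\|y-y^*\|_{N(y)}^2\le\eta\,\mathbb E_{p^*}\|z-y^*\|_{N(y)}^2.\tag{16}$$

*Proof.* We may assume \(n\ge2\). It suffices to achieve (16) with \(K_0=4\cdot10^{10}\) in place of \(\eta\), using \(O(n^3\log n)\) queries. Indeed, we can then apply that procedure to the \(n^k\) averages of \(k=\lceil K_0/\eta\rceil\) points. Under \((p^*)^{\otimes k}\), they have the same mean and \(1/k\) times the covariance. Call a query *good* if it satisfies (16) with \(K_0\).

The procedure works in phases. It maintains a probability vector \(p\), initially uniform.

**Building a map.** A phase builds an affine map \(\Phi\), starting with no coordinates. Index \(i\) is *active* while \(\|\Phi(z_i)\|<1\). While the active indices have \(p\)-mass above \(1/2\), query their weighted mean \(y\), and put \(\phi(z)=N(y)^{1/2}(z-y)\).

- If \(\phi\) vanishes at all active points, set \(\Phi=\phi\) and stop.
- Otherwise, append to \(\Phi\) the smallest positive multiple of \(\phi\) that brings an active point to norm \(1\).

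This takes at most \(n\) queries. Suppose none is good, and let \(c=\Phi(y^*)\). We claim that \(c\ne0\) and
$$\mathbb E_{p^*}\|\Phi(z)-c\|^2\le\frac{\|c\|^2}{K_0},\qquad p(B)\le\frac23,\quad\text{where }B=\Big\{i:\|\Phi(z_i)-c\|\le\frac{\|c\|}8\Big\}.\tag{17}$$

The first bound, and \(c\ne0\), follow by summing over the blocks of \(\Phi\). For the second, assume \(p(B)>1/2\). The phase then cannot have ended with \(\phi\) vanishing on the active points. So \(B\) meets both the last active set used, where \(\|\Phi\|\le1\), and the final inactive set, where \(\|\Phi\|\ge1\). Thus \(\frac78\|c\|\le1\le\frac98\|c\|\).

Let \(v_i\) be \(\Phi(z_i)\) with the blocks appended after \(i\) became inactive set to zero. Each block was centered on its active set, so \(\sum_ip_iv_i=0\). Also \(\|v_i\|=\min\{1,\|\Phi(z_i)\|\}\) and \(v_i^\top\Phi(z_i)=\|v_i\|^2\). For \(i\in B\), we have \(\|v_i\|\ge\frac78\|c\|\), and hence
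$$v_i^\top c\ge\|v_i\|\big(\|v_i\|-\tfrac18\|c\|\big)\ge\tfrac{21}{32}\|c\|^2\ge\tfrac7{12}\|c\|.$$
For every other \(i\), \(v_i^\top c\ge-\|c\|\). Averaging gives \(p(B)\le12/19\), which proves (17).

**Updating \(p\).** Draw a standard Gaussian vector \(g\) and a uniform \(\xi\in[0,1]\). Partition the target space into \(\{0\}\) and the level sets of
$$x\mapsto\big(\operatorname{sign}g^\top x,\ \lfloor\log\|x\|+\xi\rfloor\big).$$
Give each cell an independent fair sign, and write \(\chi(x)\) for the sign at \(x\).

Let \(\vartheta\) be the angle between a nonzero \(x\) and \(c\). The two coordinates separate \(x\) from \(c\) with probabilities \(\vartheta/\pi\) and \(\min\{1,|\log(\|x\|/\|c\|)|\}\). Put \(u=\|x-c\|/\|c\|\). If \(u\le1/2\), these probabilities are at most \(u/2\) and \(2u\). If \(u>1/8\), then \(\vartheta>1/16\) or \(|\|x\|/\|c\|-1|>1/16\), so one of them exceeds \(1/51\). For all \(x\), including \(0\), it follows that
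$$\mathbb P(\chi(x)\ne\chi(c))\le2u,\qquad \mathbb P(\chi(x)\ne\chi(c))\ge1/102\ \text{ if }u>1/8.\tag{18}$$

Let \(\delta=10^{-5}\). For a sign \(\beta\), put \(l_i(\beta)=1-\delta\) if \(\chi(\Phi(z_i))=\beta\), and \(l_i(\beta)=\delta\) otherwise. Draw \(\beta\) with probability \(P(\beta)=\sum_ip_il_i(\beta)\), and replace \(p_i\) by \(p_il_i(\beta)/P(\beta)\). Run \(R=\lceil2000\log(2n)\rceil\) phases.

**Success probability.** Consider the *guided* run, which chooses \(\beta=\chi(c)\) in each phase and stops at the first good query. Let \(\Pi\) be the product of the probabilities \(P(\beta)\) of its choices. Given the random partitions and their signs, the actual run follows the guided run with probability \(\Pi\).

The updates telescope to \(\Pi=\frac1n\sum_i\prod l_i\), where the product is over completed phases. By (17) and (18), in each such phase the expected \(p^*\)-mass with sign different from \(\chi(c)\) is at most \(2/\sqrt{K_0}=\delta\), conditionally on the past. Jensen's inequality gives
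$$\mathbb E\Pi\ge\frac1n\,\mathbb E\sum_ip_i^*\prod l_i\ge\frac1n\exp\Big(-R\Big[\log\frac1{1-\delta}+\delta\log\frac1\delta\Big]\Big)\ge\frac{e^{-R/2000}}n.$$

In the same phases, the expected \(p\)-mass with a different sign is at least \(1/306\). So \(P(\chi(c))\) has conditional expectation at most \(1-1/612\). Runs with no good query therefore contribute at most \(e^{-R/1000}\) to \(\mathbb E\Pi\).

The success probability is at least \(e^{-R/2000}/n-e^{-R/1000}\ge1/(5n^2)\). Repeating \(5n^2\) times proves the lemma. ∎

### D.2 Extracting a subpopulation

Let the points \(z_i\) have available masses \(\alpha_i\). A *piece* consists of nonzero weights \(0\le w\le\alpha\) and displacements \(\gamma_i\in\mathcal U\). Its mass is \(|w|=\sum_iw_i\), and its cost is \(c=\sum_iw_i\|\gamma_i\|^2\). It is *\(s^2\)-tight* if the points \(z_i+\gamma_i\), weighted by \(w/|w|\), have covariance at most \(s^2I_d\).

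**Proposition 11.** *Fix \(K\in(1,2]\). Given \(s,\lambda>0\) and \(\kappa\in(0,1/2)\), a randomized algorithm, polynomial in \(n,d,\log(1/\kappa)\), returns a \(Ks^2\)-tight piece with \(|w|-\lambda c\ge\max_i\alpha_i\). With probability at least \(1-\kappa\),*
$$|w|-\lambda c\ge|w^*|-K\lambda c^*-\kappa\quad\text{for every }s^2\text{-tight piece }(w^*,\gamma^*).\tag{19}$$

*Proof.* Write \(K=(1+\eta)^2\) and \(\kappa'=\kappa/3\). For a center \(y\), maximize \(|w|-\lambda c\) over \(0\le w\le\alpha\) and \(\gamma_i\in\mathcal U\), subject to
$$\sum_iw_i(z_i+\gamma_i-y)(z_i+\gamma_i-y)^\top\preceq(1+\eta)s^2\big(|w|+\eta\kappa'\big)I_d.$$
In the variables \(w_i\) and \(w_i\gamma_i\), this is an SDP. The matrix constraint is strict for small \(w\), so strong duality holds. Solve it to gap \(\kappa'\), obtaining a feasible value \(v(y)\) and a multiplier \(H\succeq0\) for the matrix constraint. Define \(N=N(y)\succeq0\) by
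$$\|x\|_N^2=\min_{\gamma\in\mathcal U}\big\{\lambda\|\gamma\|^2+\|x+\gamma\|_H^2\big\}.$$
Maximizing the Lagrangian over the displacements shows that, for every \(0\le w\le\alpha\),
$$v(y)+\kappa'\ge|w|\big(1+(1+\eta)s^2\operatorname{tr}H\big)-\sum_iw_i\|z_i-y\|_N^2.\tag{20}$$

Fix a competitor within \(\kappa'\) of the supremum of \(|w^*|-K\lambda c^*\), and let \(p^*=w^*/|w^*|\). Repeating Lemma 10 a total of \(\lceil\log_2(1/\kappa)\rceil\) times produces a query \(y\) satisfying (16) with probability at least \(1-\kappa\).

Let \(\bar y\) be the \(p^*\)-mean of \(z_i+\gamma_i^*\). By (16), the minimizing property of the mean \(y^*\), and the definition of \(N\),
$$\sum_iw_i^*\|z_i-y\|_N^2\le(1+\eta)\sum_iw_i^*\|z_i-\bar y\|_N^2\le(1+\eta)\big(\lambda c^*+|w^*|s^2\operatorname{tr}H\big).$$
Then (20) gives \(v(y)\ge|w^*|-K\lambda c^*-\kappa'\).

Discard solutions of mass below \(\kappa'\). Their values are below \(\kappa'\), and all remaining solutions are \(Ks^2\)-tight. Return the best among these and the heaviest single point. The total loss is at most \(3\kappa'\). ∎

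### D.3 Proof of Theorem 7

Put \(K=1.02\), \(\zeta'=\zeta/4\), and \(\mathcal E=\mathcal E(T,r)\).

**One run.** Given \(\lambda\), repeatedly apply Proposition 11 with \(s^2=2\sigma^2\) and subtract the returned weights. Each extraction removes at least a fraction \(1/n\) of the remaining mass. Once that mass is at most \(\kappa\), make each remaining point its own piece. These last pieces satisfy (19) trivially.

A run has \(O(n\log(1/\kappa))\) pieces, and we will use \(O(\log(2/\zeta))\) runs. Choose \(\kappa\) so that \(\kappa\) times the total number of pieces is at most \(\zeta'\). This is possible with \(\log(1/\kappa)=O(\log(2n/\zeta))\). With probability at least \(1-\zeta'\), all extractions satisfy (19), and we assume so below.

Let \(L\) assign \(z_i\) at random to the pieces, in proportion to their weights at \(z_i\). Let \(c\) be their total cost. Give each piece its most frequent true label. Let \(b_j\) be the mass of cluster \(j\) in pieces with another label, so that
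$$b:=\sum_jb_j=\mathsf B(J\mid L).$$

Call \(j\) *retained* if \(b_j\le m_j/2\). Some piece then has label \(j\); let \(l(j)\) be the first. Just before its extraction, cluster \(j\) has remaining mass at least \(m_j-b_j\ge m_j/2\). Displace this remainder by
$$\gamma_i^*=-\mathbb E[\Delta\mid Z=z_i,J=j].$$
By Jensen's inequality, its unnormalized second moment about \(\mu_j\) is at most \(m_j\sigma^2I_d\). It is therefore \(2\sigma^2\)-tight, and its cost is at most \(d_j:=\mathbb E[\|\Delta\|^2\mathbf 1_{J=j}]\).

By (19), the value \(|w|-\lambda c\) of piece \(l(j)\) is at least \(m_j-b_j-K\lambda d_j-\kappa\). Clusters that are not retained have \(m_j<2b_j\). Hence the pieces \(l(j)\) have total value at least \(1-2b-K\lambda r^2-\zeta'\).

These pieces contain mass at most \(b\) with the wrong label. Moreover, the values of all pieces are nonnegative and sum to \(1-\lambda c\). Matching each retained \(j\) to \(l(j)\), we obtain
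$$\text{error of }L\le3b+K\lambda r^2+\zeta',\qquad \lambda c\le2b+K\lambda r^2+\zeta'.\tag{21}$$
Drawing one piece for each \(z_i\) produces a partition with the same expected error under this matching. Finally, Lemma 4 gives
$$b\le2\,\mathcal E\big((1+2K)T,\ r+\sqrt c\,\big).\tag{22}$$

**No shift.** If \(r=0\), run with \(\mathcal U=\{0\}\), so that \(c=0\). By Proposition 3, \(3b\le6(1+2K)\mathcal E\le19\mathcal E\). The claim follows from (21).

**Positive shift.** If \(r>0\), write \(\theta=\lambda r^2\) and \(x=c/r^2\). Proposition 3 and (22) give \(b\le(6K+4x)\mathcal E\). Try \(\theta=\zeta',2\zeta',4\zeta',\dots\), up to the first value above \(16\), and accept the first run with \(x\le6K\).

Whenever \(\theta\ge16\mathcal E\), the second inequality in (21) gives
$$x\le\frac{12K+8x}{16}+K+1,$$
so \(x\le6K\). The accepted run thus has \(\theta\le\max\{\zeta',32\mathcal E\}\) and \(b\le30K\mathcal E\). Its error is at most \(122K\mathcal E+(K+1)\zeta'\). Adding the failure probability \(\zeta'\) proves the theorem. ∎

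## E Proof of Corollary 8

The shifted clustering has margin \(\Lambda\), so we may treat it as the nominal one. Theorem 5 gives \(\mathcal E(T,0)\le C\log M/\Lambda\). Part 1 follows from Lemma 4 and Proposition 3, and part 2 from Theorem 7.

For part 3, call a sample *regular* if \(m_J\ge\zeta/M\) and \(\|X-\mu_J\|^2\le d\sigma^2/\zeta\). The expected fraction of irregular samples is at most \(2\zeta\).

We use the matrix Chernoff bound (Tropp, 2012). A sum of independent positive semidefinite matrices of norm at most \(B\), with expectation at most \(uI_d\), has norm above \(2u\) with probability at most \(de^{-u/(3B)}\). Together with the scalar Chernoff bounds, it gives the following with probability at least \(1-\zeta\). Each label with \(m_j\ge\zeta/M\) has between \(nm_j/2\) and \(2nm_j\) regular samples, and their sum of \((X-\mu_j)(X-\mu_j)^\top\) is at most \(2nm_j\sigma^2I_d\).

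For the analysis, give each irregular sample its own label. All empirical clusters then have covariance at most \(4\sigma^2I_d\). The regular ones have masses at most \(2m_j\) and means satisfying \(\|\widehat\mu_j-\mu_j\|\le2\sigma\).

Consider any feasible point of (3) for this empirical clustering at \((4T,0)\). The edges at irregular samples weigh at most the irregular fraction. On the other edges, the vectors \(a_{jk}+\widehat\mu_j-\mu_j\) satisfy (4) for the true means and masses, with \(s^2=16\sigma^2\). Proposition 9 bounds their weight by \(C\log M/\Lambda\). Proposition 3 and Theorem 7, applied at temperature \(4T\), complete the proof. ∎
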